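# Tail-Optimal Scheduling and Estimation of Scalar Gaussian Autoregressive Processes over a Gilbert–Elliott Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a scalar Gaussian autoregressive process with coefficient $a$, knows the current state of a Gilbert–Elliott channel, and pays for each packet that it sends to a remote estimator. We minimize, over all schedulers and estimators, the probability that the cumulative transmission and estimation cost exceeds a budget $bT$ as the horizon $T$ grows. The usual surrogate for this probability, an exponential cost, is infinite on long horizons when $|a|\ge1$. For such sources we determine the minimal probability up to a factor $1+o(1)$, provided that the optimal mean cost per slot is finite and smaller than $b$. If $|a|>1$, it decays polynomially. It is attained by the Kalman-like estimator with a threshold schedule that solves a one-dimensional deterministic control problem and reaches zero at the deadline. If $|a|=1$, it is an explicit multiple of $Te^{-\mathrm{const}\cdot T^{1/3}}$, and the mean-optimal threshold attains it. If $|a|<1$, we determine its exponential rate, which is the Legendre transform of the optimal growth rate of the exponential cost.

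## I. Introduction

A remote estimator tracks a process using packets that arrive over a fading link. Packets cost energy, and withholding them costs accuracy. Most of the theory of this tradeoff concerns the mean cost, which says little about the rare runs in which the cost is far too large.

Dutta and Singh [1] address such runs by minimizing $\mathbb E e^{\gamma C_T}$, where $C_T$ is the cumulative cost. They fix a Kalman-like estimator and prove that a threshold scheduler is optimal. Joint design of the estimator and long horizons are among the questions that they leave open.

### A. Tail-Optimal Scheduling

Over a Gilbert–Elliott channel, the exponential criterion does not extend to long horizons for random walks or unstable sources. For every $\gamma>0$, it eventually assigns infinite cost to every design (Proposition 1). We therefore study the risk itself,
$$P_T(b):=\inf\ \mathbb P(C_T>bT),$$
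where the infimum is over schedulers and estimators. We call $\{C_T>bT\}$ an *overflow*.

For $|a|\ge1$, an overflow typically results from one long channel outage. The scheduler can do nothing during the outage, but it controls two quantities beforehand: the error with which the outage begins, and the unspent budget available to absorb it. Extra transmissions reduce both. We find the asymptotically optimal balance.

### B. Literature Review

*Mean cost:* Joint optimality of thresholds and Kalman-like estimation is known for reliable channels [2], [3] and for Markov channels with observed state [4], [5]. These works use majorization, following Hajek, Mitzel and Yang [6]. Lemma 2 below adapts that argument.

*Risk in remote estimation:* The closest work is [1]. Power-law errors of unstable sources over erasure channels are familiar from anytime information theory [7]. Probabilistic guarantees on the error covariance appear in [8], and [9] studies the scheduling of a limited number of attempts so as to avoid a long update gap. We know of no earlier determination of $P_T(b)$.

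*Large deviations:* The principle that a heavy-tailed sum becomes large through one summand is classical, as are the truncation arguments that we use [10], [11]. Sums of uncontrolled stochastic recurrences are treated in [12]. Optimality of the leading constant of a tail is called strong tail optimality in queueing [13]. Duality between tail probabilities and risk-sensitive control is known in other models, for example [14]. Theorem 3 is a version for the present decentralized problem.

### C. Contributions

There are two main difficulties.

C1) The objective is neither additive nor multiplicative over time. The sensor knows the remaining budget, the estimator may not, and silence can carry information.

C2) Finding the leading constant requires a lower bound that accounts, for every adaptive design, for both the budget spent and the protection bought.

Let $p$ be the probability that a bad channel stays bad, and let $J$ be the optimal mean cost per slot. All channel transition probabilities are assumed positive. Our results are as follows.

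(1) If $1<a^2<1/p$ and $b>J$, then $P_T(b)$ is asymptotic to the value of a deterministic control problem. This value has order $T^{1-\kappa}$, where $\kappa=\log(1/p)/\log a^2$. The Kalman-like estimator with a time-varying threshold attains it (Theorem 1). The mean-optimal design is worse by a constant factor, which can be arbitrarily large (Corollary 1).

(2) If $|a|=1$ and $b>J$, we obtain an explicit asymptotic formula for $P_T(b)$. Here the mean-optimal design is optimal, including the leading constant (Theorem 2).

(3) If $|a|<1$, risk-sensitive designs achieve the optimal exponential rate (Theorem 3). We do not determine the prefactor in this case.

In the remaining case $a^2p\ge1$, we have $P_T(b)\to1$ for every $b$.

*Notation:* $K$ denotes a positive constant that may change between occurrences and does not depend on $T$ or the design. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $1/K\le f/g\le K$. A function on $\mathbb R$ is *bowl-shaped* if it is continuous, nonnegative, even, and nondecreasing on $\mathbb R_+$.

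## II. Problem Formulation

### A. System Model

The source is
$$x(t+1)=ax(t)+w(t),\qquad x(0)=0,$$
with i.i.d. $w(t)\sim\mathcal N(0,\sigma^2)$. The channel is an independent Markov chain $c(t)\in\{0,1\}$ with $c(0)=1$ and transition probabilities $p_{ij}>0$. Put $p=p_{00}$ and $p_{\min}=\min p_{ij}$. Slot $t$ is *good* if $c(t)=1$. An *outage* is a maximal run of bad slots.

The sensor chooses $u(t)\in\{0,1\}$ on the basis of $\mathcal F_t=\sigma(x(s),c(s):s\le t)$. A packet is delivered if $u(t)c(t)=1$. It contains $x(t)$, and may contain anything else that the sensor knows. The estimate $\hat x(t)$ is any measurable function of $t$ and of the packets delivered so far, with their times.

A *design* is such a scheduler and estimator, and it may depend on $T$ and $b$. By conditioning on any random seed, it suffices to consider deterministic designs. The outputs that the estimator will produce after slot $t$, for as long as no packet arrives, are then $\mathcal F_t$-measurable.

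The *Kalman-like* estimator sets $\hat x(t)=x(t)$ at a delivery and $\hat x(t)=a\hat x(t-1)$ otherwise, with $\hat x(0)=0$. We write
$$\Delta(t)=x(t)-a\hat x(t-1),\qquad e(t)=x(t)-\hat x(t).$$

### B. Overflow Probability

For a price $\lambda>0$, let
$$d(t)=\lambda u(t)+e(t)^2,\qquad C_T=\sum_{t=1}^Td(t),\qquad \hat C_T=\sum_{t=1}^T\big(d(t)\wedge L\big).$$
The truncation level $L\ge\lambda$ will be specified when it is used. We may assume that $u(t)=0$ in bad slots and $e(t)=0$ at deliveries, since both conventions reduce the cost pathwise.

We use Anderson's inequality [15]: if $\xi$ is a centered Gaussian vector, then $|\xi+sm|$ is stochastically nondecreasing in $s\ge0$ for every vector $m$.

**Proposition 1.** Let $\gamma_c=(1-|a|)_+^2/(2\sigma^2)$.

a) If $\gamma>\gamma_c$ and $T$ is large enough, then $\mathbb Ee^{\gamma\hat C_T}\to\infty$ as $L\to\infty$, uniformly over designs. In particular, $\mathbb Ee^{\gamma C_T}=\infty$.

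b) If $a^2p\ge1$, then $P_T(b)\to1$ for every $b$.

*Proof.* a) Let $x=(x(1),\dots,x(T))$. If all $T$ slots are bad, then $\hat C_T\ge|x-m|^2\wedge L$ for a deterministic vector $m$. By Anderson's inequality it suffices to show that $\mathbb Ee^{\gamma|x|^2}=\infty$.

The inverse covariance of $x$ has quadratic form $\sigma^{-2}\sum_t(x_t-ax_{t-1})^2$, with $x_0=0$. Test it on $x_t=a^t$ if $|a|>1$, and on $x_t=(\pm1)^t$, with the sign of $a$, otherwise. The Rayleigh quotient tends to $2\gamma_c<2\gamma$, which proves the claim.

b) Condition on $\mathcal F_t$ and let $1\le j<s$. With probability at least $p_{\min}^2p^{j-1}$, slot $t+s$ is the $j$th slot of an outage. Its error is then conditionally Gaussian with variance at least $\sigma^2a^{2j-2}$. Thus $\mathbb E[d(t+s)\wedge L\mid\mathcal F_t]$ has a design-independent lower bound whose limit as $L\to\infty$ is at least $p_{\min}^2\sigma^2(s-1)$.

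For large $B$ and $L$, every block of $B$ slots therefore has conditional mean truncated cost at least $(b+1)B$. Chebyshev's inequality for martingales completes the proof. ∎

## III. MDP Formulation

Throughout this section $1\le a^2<1/p$. We relate overflows to a family of average-cost Markov decision processes (MDPs) that carry an extra penalty on the error in good slots.

### A. Threshold Policies

Let $\mathcal R$ be the class of designs that use the Kalman-like estimator and transmit in every good slot with $|\Delta|\ge\sqrt\lambda$. A *cycle* is the interval from one delivery to the next, with time $0$ counted as a delivery.

In this class each slot is a delivery with conditional probability at least $p_{\min}\mathbb P(|w|\ge\sqrt\lambda)$. Cycle lengths therefore have uniformly geometric tails. Also $|e|\le\sqrt\lambda$ in good slots. Conditioning on the time since the last good slot gives
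$$\mathbb E\,d(t)^q\le K+K\sum_{j\ge1}p^jj^q|a|^{2qj}<\infty\qquad\text{if }p|a|^{2q}<1.\tag{1}$$
Some $q>1$ satisfies this condition. By Hölder's inequality, the expected cost from any fixed time to the next delivery is bounded.

For $k\in[0,\sqrt\lambda]$, the *threshold-$k$ policy* is the member of $\mathcal R$ that transmits exactly when $c(t)=1$ and $|\Delta(t)|\ge k$. Let $J_k$ and $\langle f\rangle_k$ be its long-run averages of $d(t)$ and $c(t)f(e(t))$. They are ratios of cycle expectations, and are continuous in $k$ by dominated convergence. Define
$$J=\min_kJ_k,\qquad r_k=J_k-J,\qquad H(f,\mu)=\min_k\{\langle f\rangle_k+\mu r_k\}.$$

**Lemma 1.** Let $f$ be bounded and bowl-shaped, let $\mu\ge0$, and charge $\mu d(t)+c(t)f(e(t))$ in slot $t$.

a) The minimal expected $n$-slot cost in $\mathcal R$ is $n(H(f,\mu)+\mu J)+O(1)$. The constant is uniform when $f$ and $\mu$ are uniformly bounded.

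b) If $f(e)+\mu e^2$ is strictly increasing on $[0,\sqrt\lambda]$, then the minimizing threshold is unique. It is zero if and only if $\mu=0$.

*Proof.* Subtract a constant $j$ from every stage cost. Let $v(e)$ be the minimal expected cost in $\mathcal R$ up to and including the next delivery, starting after a good slot with error $e$. Cycle lengths are at least one and have bounded means, so there is a unique $j$ for which $v(0)=0$. Fix this $j$.

Value iteration converges because of the geometric tails and (1). It shows that $v$ is even and nondecreasing in $|e|$, since Gaussian transitions and minima preserve these properties. Gaussian smoothing makes $v$ continuous. It is therefore optimal to transmit in a good slot exactly when
$$f(\Delta)+\mu\Delta^2+v(\Delta)\ge f(0)+\mu\lambda.\tag{2}$$
This is a threshold policy with average cost $j$. Every cycle of every policy in $\mathcal R$ has nonnegative expected adjusted cost. Hence $j=H(f,\mu)+\mu J$. Summing over the cycles that start before $n$, and bounding the remainder of the last one, proves a).

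Under the hypothesis of b), the two sides of (2) cross at exactly one point of $[0,\sqrt\lambda]$. That point is zero precisely when $\mu=0$. Any other threshold takes a strictly worse action in the first slot with positive probability. ∎

In particular, $J_k$ has a unique minimizer, which we denote by $k^\star$.

### B. Arbitrary Estimators

Let $f=\sum_i\varphi_i$ be a finite sum of bounded bowl-shaped functions. Besides $\hat x(t)$, let the estimator announce one center $m_i(t)$ for each summand, using its own information. Put
$$F(t)=c(t)\sum_i\varphi_i(x(t)-m_i(t)).$$
Charge $\mu(d(t)\wedge L)+F(t)$ in slots without delivery, and $\mu\lambda+f(0)$ at deliveries. Let $M_n$ be the optimal expected $n$-slot cost when the estimate and all centers are Kalman-like.

**Lemma 2.** Start in a good slot from any fixed source state. Fix arbitrary deterministic estimates and centers, to be used until the first delivery time $\tau$. For every scheduler, the expectation of the cost up to $\tau\wedge n$ plus $M_{n-\tau\wedge n}$ is at least $M_n$.

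*Proof.* For a Borel set $A$ of finite measure, let $A^*$ be the centered interval of the same measure. For a bounded $U\ge0$ and a bounded bowl-shaped $U^0$, write $U\succeq U^0$ if
$$\int_AU\ge\int_{A^*}U^0\quad\text{for all }A.$$
Every translate of $U^0$ satisfies this relation. The relation is preserved by nonnegative linear combinations and by dilations of the argument.

It is also preserved by taking the minimum with a constant $z\ge0$. Indeed, with $B=A\cap\{U<z\}$,
$$\int_A(U\wedge z)\ge\int_{B^*}U^0+z(|A|-|B|)\ge\int_{A^*}(U^0\wedge z).$$

Finally, it is preserved by convolution with the noise density $\psi$. Let $\chi=1_A*\psi$, and let $\chi^*$ be its symmetric decreasing rearrangement. Integrating over level sets gives $\int U\chi\ge\int U^0\chi^*$. The Riesz inequality [16, Theorem 3.7] gives
$$\int_B1_A*\psi\le\int_{B^*}1_{A^*}*\psi$$
for all $B$. Thus $\chi^*$ has no more mass than $1_{A^*}*\psi$ on any centered interval. Their total masses agree, so $\int U^0\chi^*\ge\int U^0(1_{A^*}*\psi)$, as required.

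Now use the coordinate $\xi=x(t)-a^tx(0)$. Let $\omega_t(\xi,c)$ be the cost of a slot without delivery. The sensor's stopping problem has $V_{n+1}=0$ and
$$W_t(\xi,c)=\omega_t(\xi,c)+\sum_{c'}p_{cc'}\,\mathbb EV_{t+1}(a\xi+w,c'),$$
$$V_t(\xi,0)=W_t(\xi,0),\qquad V_t(\xi,1)=W_t(\xi,1)\wedge(\mu\lambda+f(0)+M_{n-t}).$$
Let $V_t^0$ be the corresponding bowl-shaped functions when the estimate and all centers equal $a^tx(0)$. Backward induction gives $V_t(\cdot,c)\succeq V_t^0(\cdot,c)$. Integrating over the level sets of $\psi$,
$$\sum_cp_{1c}\,\mathbb EV_1(w,c)\ge\sum_cp_{1c}\,\mathbb EV_1^0(w,c)=M_n.\qquad∎$$

The next result attaches to every design a process $A_t$, the budget spent in excess of the optimal mean rate. It then limits the protection that this spending can buy.

Take $L=T^{1/20}$ and $\epsilon_T=L+TL^{1-q}$, where $q>1$ is as in (1), with $q=21$ if $|a|=1$. Then $\epsilon_T=o(T)$, and $\epsilon_T=O(L)$ if $|a|=1$.

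**Proposition 2.** For every design there are a nondecreasing adapted process $A$ and a martingale $N$, both starting at zero and having increments $O(L)$, such that
$$\hat C_t=Jt+A_t+N_t+O(\epsilon_T),\qquad t\le T.\tag{3}$$
For all $F$ and $\mu$ as above, and all stopping times $\rho\le\rho'\le T$,
$$\mathbb E\sum_{\rho<t\le\rho'}F(t)\ge H(f,\mu)\,\mathbb E[\rho'-\rho]-\mu\,\mathbb E[A_{\rho'}-A_\rho]-O(\epsilon_T).\tag{4}$$
The constants are uniform over designs and over uniformly bounded $f,\mu$.

*Proof.* The value functions that define $M_n$ are bowl-shaped. Hence it is optimal to transmit in a good slot when $\Delta^2\ge\lambda$, so $M_n$ is attained in $\mathcal R$. By Lemma 1 and (1),
$$M_n=n(H(f,\mu)+\mu J)+O(\epsilon_T),\qquad n\le T.$$
Also $0\le M_{n+1}-M_n\le KL$.

Given the design and $\mathcal F_t$, let $U_t$ be the value of the stopping problem of Lemma 2 over slots $t+1,\dots,T$. It uses the current source and channel states, and the estimates and centers that the design will announce if no packet arrives.

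If $c(t)=1$, Lemma 2 gives $U_t\ge M_{T-t}$. Applying that bound at the next good slot gives $U_t\ge M_{T-t}-KL$ if $c(t)=0$. Transmitting at the next good slot gives $U_t\le M_{T-t}+KL$ in both cases. Therefore
$$U_t=(T-t)(H(f,\mu)+\mu J)+O(\epsilon_T).$$

The process
$$\sum_{s\le t}\big(\mu(d(s)\wedge L)+F(s)\big)+U_t\tag{5}$$
is a submartingale with increments $O(L)$. This follows from the Bellman inequality for the stopping problem, because $F(t)\ge f(0)$ and $U_t\ge M_{T-t}$ at a delivery.

For $f=0$ and $\mu=1$, the Doob decomposition of (5) gives (3). For general $f,\mu$, optional stopping in (5), combined with (3), gives (4). ∎

In particular, no design has long-run mean cost below $J$.

### C. The Cost of an Outage

Consider a good slot $t$. Let $Y$ be the total squared error in the outage that starts at $t+1$, with $Y=0$ if there is none. Its tail is described by the following function $h$.

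*Case i): $|a|>1$.* With $Z\sim\mathcal N(0,\sigma^2/(a^2-1))$, put
$$h(e,y)=p_{10}p_{01}\sum_{n\in\mathbb Z}p^{n-1}\,\mathbb P\!\left(\frac{a^{2n+2}}{a^2-1}(e+Z)^2>y\right).\tag{6}$$
The series and its $y$-derivative converge locally uniformly. The function $h$ is strictly increasing in $|e|$, and $\partial_yh<0$. With $\kappa=\log(1/p)/\log a^2>1$, shifting the index and summing the geometric series give
$$h(e,a^2y)=p\,h(e,y),\qquad h(e,y)\asymp y^{-\kappa}\,\mathbb E|e+Z|^{2\kappa}.\tag{7}$$

*Case ii): $|a|=1$.* With $\ell=\log(1/p)$, put
$$Q(y)=\frac32\left(\frac{\pi^2\ell^2y}{4\sigma^2}\right)^{1/3},\qquad h(e,y)=\frac{4p_{10}p_{01}}{\ell\,p^{3/2}\sqrt{3\pi}}\cosh\!\left(\frac{\sqrt{2\ell}}{\sigma}\,e\right)\exp(-Q(y)).\tag{8}$$

**Lemma 3.** The following hold as $y\to\infty$.

a) Under the Kalman-like estimator, $\mathbb P(Y>y\mid\mathcal F_t)\sim h(e(t),y)$, uniformly for $|e(t)|\le\sqrt\lambda$.

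b) There are a finite set of lengths $\mathcal W(y)$ and bounded bowl-shaped functions $\varphi_{n,y}$ such that, for every design and every $n\in\mathcal W(y)$,
$$\mathbb P(\text{the outage has length }n,\ Y>y\mid\mathcal F_t)\ge\varphi_{n,y}(x(t)-m_n(t)).$$
The centers $m_n(t)$ depend only on the estimator's information at time $t$. Uniformly in $e$,
$$\sum_{n\in\mathcal W(y)}\varphi_{n,y}(e)\sim h(|e|\wedge\sqrt\lambda,\,y).$$
Moreover, $n\le\sqrt y$ and $yp^n\to0$ uniformly on $\mathcal W(y)$.

The proof is in the Appendix. From now on write
$$G_k(y)=\langle h(\cdot,y)\rangle_k,\qquad \mathcal H(y,\mu)=\min_k\{G_k(y)+\mu r_k\}.$$
Thus $G_k(y)$ is asymptotically the rate at which the threshold-$k$ policy suffers outages that cost more than $y$.

### D. A Deterministic Control Problem

Let $|a|>1$ and $b>J$. Define
$$\Phi_T=\inf_{k(\cdot)}\int_0^TG_{k(t)}(y(t))\,dt,\qquad y(t)=(b-J)T-\int_0^tr_{k(s)}\,ds,\tag{9}$$
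where the infimum is over measurable $k:[0,T]\to[0,\sqrt\lambda]$ with $y(T)>0$. The state $y(t)$ is the largest outage cost that can be absorbed at time $t$ if the scheduler uses $k^\star$ afterwards.

**Lemma 4.** Problem (9) has a minimizer. After modification on a null set, every minimizer $k_T$, with state $y_T$ and
$$\mu_T(t)=\int_t^T|\partial_yG_{k_T(s)}(y_T(s))|\,ds,$$
has the following properties.

a) $k_T(t)$ is the unique minimizer in $\mathcal H(y_T(t),\mu_T(t))$, and this minimum is a constant $\bar H_T$.

b) $k_T$ is continuous, is positive on $[0,T)$, and vanishes at $T$.

c) $y_T\ge T/K$, $\mu_T\le KT^{-\kappa}$, and $\Phi_T\asymp T^{1-\kappa}$. The functions $s\mapsto k_T(sT)$ are equicontinuous.

*Proof.* By (7), multiplying time and state by $a^2$ multiplies the objective by $a^2p$ and the multiplier by $p$. It therefore suffices to consider real $T\in[1,a^2]$, with uniform estimates.

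Allow relaxed controls, that is, probability distributions over thresholds. The control $k^\star$ has bounded cost. Since $G_k(y)\ge y^{-\kappa}/K$ and $|\dot y|\le K$, any control costs at least $K^{-2}\int_{y(T)}^{y(0)}y^{-\kappa}dy$. As $\kappa>1$, minimizing sequences stay uniformly away from $y=0$. Weak compactness of relaxed controls then gives a minimizer.

Mix this minimizer with any other relaxed control and differentiate the objective. The derivative is the integral of $G_k(y_T(t))+\mu_T(t)r_k$ against the difference of the two controls. The minimizer is therefore supported, for almost every $t$, on minimizers of that expression.

By Lemma 1 b) there is only one such threshold, and uniqueness makes it a continuous function of $(y,\mu)$. The same lemma now gives b). The envelope theorem, with $\dot y_T=-r_{k_T}$ and $\dot\mu_T=\partial_yG_{k_T}$, shows that $\mathcal H$ is constant along the path.

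Finally, $(y_T,\mu_T)$ is uniformly Lipschitz and stays in a fixed compact set, which gives c). ∎

## IV. Structural Results

We first prove a lower bound that holds for all designs, and then match it separately for $|a|>1$ and $|a|=1$. Write $y_0=(b-J)T$ and $h_0=h(0,y_0)$.

**Proposition 3.** Let $1\le a^2<1/p$ and $b>J$, and fix an integer $D\ge1$. For each $T$, choose
$$0=\alpha_0\le\dots\le\alpha_D,\qquad \mu_0,\dots,\mu_{D-1}\ge0,\qquad\mu_D=0.$$
Suppose that $y_0-\alpha_D\ge T/K$, and that $h(0,y_0-\alpha_D)$ and all $\mu_i$ are $O(h_0)$. Then
$$P_T(b)\ge T\min_{i\le D}\mathcal H(y_0-\alpha_i,\mu_i)-\sum_{i<D}\mu_i(\alpha_{i+1}-\alpha_i)-o(Th_0).\tag{10}$$

*Proof.* Fix a design and take $A,N$ from Proposition 2. All estimates below are uniform over designs. Put
$$\rho_i=\min\{t:A_t\ge\alpha_i\}\wedge T,\qquad\rho_{D+1}=T.$$
Let $\eta=T^{3/5}+\epsilon_T$ and $z_i=y_0-\alpha_i+K_1\eta$, where $K_1$ is a large constant. We have $\eta=o(T)$, and $\eta=o(T^{2/3})$ if $|a|=1$. In both cases
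$$h(e,z_i)\sim h(e,y_0-\alpha_i)\quad\text{uniformly for }|e|\le\sqrt\lambda.\tag{11}$$
Let $n_*$ be the smallest length in $\bigcup_i\mathcal W(z_i)$.

For $t\le T-\eta$, let $i$ be the index with $\rho_i<t\le\rho_{i+1}$. Let $E_t$ be the event that:

1. $c(t)=1$ and $N_t\ge-\eta$;
2. an outage of some length $n\in\mathcal W(z_i)$ starts at $t+1$, and its cost $Y$ exceeds $z_i$;
3. with $t'=t+n+1$, we have $N_T-N_{t'}\ge-\eta$, and no outage of length at least $n_*$ starts in $(t',T]$.

The last requirement makes these events disjoint. On $E_t$, (3) and the monotonicity of $A$ give
$$C_T\ge\hat C_t+Y+(\hat C_T-\hat C_{t'})\ge JT+\alpha_i+z_i-K\eta>bT,$$
once $K_1>K$.

Given $\mathcal F_{t'}$, condition 3 fails with probability at most
$$KTL^2/\eta^2+Tp^{n_*-1}=o(1).$$
Similarly, $\mathbb P(N_t<-\eta)=o(1)$.

Let $F_i(t)$ be formed from the functions $\varphi_{n,z_i}$ and the centers of Lemma 3 b), with arbitrary centers for $t>T-\eta$. In a good slot it bounds the conditional probability of condition 2 from below. It is also $O(h_0)$. Hence
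$$\mathbb P(C_T>bT)\ge\sum_{i=0}^D\mathbb E\sum_{\rho_i<t\le\rho_{i+1}}F_i(t)-o(Th_0).$$

Apply (4) on each interval to $F_i/h_0$ and $\mu_i/h_0$. For $i<D$ we have $A_{\rho_{i+1}}-A_{\rho_i}\le\alpha_{i+1}-\alpha_i+KL$. The interval lengths sum to $T$. Lemma 3 b) and (11) now give (10). ∎

For the upper bounds, consider a Kalman-like design that selects a threshold in $[0,\sqrt\lambda]$ at each delivery and keeps it for the whole cycle. Let $0=t_0<t_1<\cdots$ be the good slots. Let $k_i$ be the threshold in force after $t_i$, and let $Y_i$ be the outage cost between $t_i$ and $t_{i+1}$.

Let $g_k(e)$ be the expected sum of $d-J_k$ up to the next delivery under threshold $k$, starting after a good slot with error $e$. It is uniformly bounded for $|e|\le\sqrt\lambda$, and $g_k(0)=0$. The variables
$$X_i=Y_i+d(t_{i+1})-J_{k_i}(t_{i+1}-t_i)+g_{k_i}(e(t_{i+1}))-g_{k_i}(e(t_i))$$
are martingale differences, with
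$$-K(t_{i+1}-t_i)\le X_i\le Y_i+K.$$
Set $X_i=Y_i=0$ when $t_i\ge T$. Thresholds change only when $e=0$, so the $g$ terms telescope:
$$C_T\le\sum_{i<T}X_i+\sum_{i:\,t_i<T}J_{k_i}(t_{i+1}-t_i)+K.\tag{12}$$

Except with probability $KTe^{-\sqrt T/K}$, every cycle that starts before $T$ has length at most $\sqrt T$. This exceptional probability is negligible in both theorems below, and we discard that event.

**Theorem 1.** Let $1<a^2<1/p$ and $b>J$. Then
$$P_T(b)\sim\Phi_T\asymp T^{1-\kappa}.$$
The following design has overflow probability $(1+o(1))P_T(b)$. The estimator is Kalman-like. A cycle that starts at time $t$ uses the threshold $k_T(t)$ of Lemma 4, unless an earlier outage has cost more than $T/\log T$. In that case it uses $k^\star$.

*Proof. Lower bound.* In Proposition 3 take
$$\alpha_i=y_0-y_T(iT/D),\qquad\mu_i=\mu_T(iT/D).$$
Lemma 4 verifies the hypotheses and shows that every $\mathcal H$ term equals $\bar H_T$. Since $\mu_T$ is decreasing,
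$$\sum_{i<D}\mu_i(\alpha_{i+1}-\alpha_i)\le\int_0^T\mu_T\,r_{k_T}\,dt+\frac{KT^{1-\kappa}}D.$$
Also $\Phi_T=T\bar H_T-\int_0^T\mu_Tr_{k_T}\,dt$. Letting $T\to\infty$ and then $D\to\infty$ gives $\liminf P_T(b)/\Phi_T\ge1$.

*Upper bound.* Put $z=T/\log T$, and call an outage large if its cost exceeds $z$. By Lemma 3 a), two large outages occur with probability at most
$$(KTz^{-\kappa})^2=o(T^{1-\kappa}).$$

Let $X_i'=X_i\wedge(z+K)$, so that $X_i-X_i'\le(Y_i-z)_+$. Fix $1<q<\min(2,\kappa)$. The $X_i'$ have nonpositive conditional means and bounded conditional $q$th absolute moments. Take $\theta=(q-1)\log T/(2z)$. The inequality $e^v\le1+v+|v|^qe^{v_+}$ gives
$$\mathbb E\exp\Big(\theta\sum_iX_i'\Big)\le\exp(KT\theta^qe^{\theta z})\le K.$$
Thus, for fixed $\varepsilon>0$,
$$\mathbb P\Big(\sum_iX_i'>\varepsilon T\Big)\le Ke^{-\varepsilon(q-1)(\log T)^2/2}=o(T^{1-\kappa}).$$

Exclude these two events, and use (12) together with the equicontinuity in Lemma 4. If no outage is large, then
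$$C_T\le bT-y_T(T)+2\varepsilon T<bT$$
for small $\varepsilon$ and large $T$. If the only large outage follows $t_i$, the switch to $k^\star$ gives
$$C_T\le bT-y_T(t_i)+Y_i+2\varepsilon T.$$
An overflow then requires $Y_i>y_T(t_i)-2\varepsilon T$.

Until its first large outage, the design agrees with the one that never switches. Write $\mathbb E'$ for expectation under the latter. By Lemma 3 a), (7), and the smoothness of $h$, the overflow probability is at most
$$(1+K\varepsilon+o(1))\,\mathbb E'\sum_{t<T}c(t)\,h(e(t),y_T(t))+o(T^{1-\kappa}).$$

Within a cycle that starts at $t$, we may freeze $y_T$ at $y_T(t)$, with relative error $o(1)$. The conditional expected sum over that cycle is then its expected length times $G_{k_T(t)}(y_T(t))$. By equicontinuity, the resulting Riemann sum is $(1+o(1))\Phi_T$. Let $\varepsilon\downarrow0$. ∎

By Lemmas 1 and 4, the threshold $k_T(t)$ for $t<T$ is optimal for an *additive* cost, namely $d$ plus the penalty $h(e,y_T(t))/\mu_T(t)$ in good slots. By (7) this penalty grows like $|e|^{2\kappa}$, and its weight diverges at the deadline. The next result shows that the time dependence matters.

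**Corollary 1.** Assume the hypotheses of Theorem 1. Let $P_T^k(b)$ be the overflow probability of a fixed threshold $k\in[0,\sqrt\lambda]$. Then
$$\liminf_{T\to\infty}P_T^k(b)/P_T(b)>1.$$
For $k=k^\star$ and $b=2J_0$, this lower limit tends to infinity as $\lambda\to\infty$ with the source and channel fixed.

*Proof.* Repeat the disjoint-events argument of Proposition 3, replacing (3) by the renewal law of large numbers for threshold $k$. For each $\varepsilon>0$ it gives
$$P_T^k(b)\ge(1-o(1))\,T\,G_k\big((b-J_k)_+T+\varepsilon T\big).$$
If $J_k\ge b$, the first claim follows from (7) by letting $\varepsilon\downarrow0$.

If $J_k<b$, then $TG_k((b-J_k)T)$ is at least the cost of the constant control $k$ in (9). That cost exceeds $\Phi_T$, by Lemma 4 b). Its ratio to $\Phi_T$ is invariant under $T\mapsto a^2T$. The ratio is also lower semicontinuous in $T$, because after rescaling time to $[0,1]$, $\Phi_T$ is an infimum of continuous functions of $T$. It is therefore bounded away from one.

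For $b=2J_0$, the control $k=0$ gives $\Phi_T\le TG_0(bT/2)$. By (7), the lower limit for $k^\star$ is at least a $\lambda$-independent multiple of $\langle|e|^{2\kappa}\rangle_{k^\star}$.

Large fixed thresholds have arbitrarily small transmission rates, so $J=o(\lambda)$. The mean cycle length under $k^\star$ is at least $\lambda/J$, and hence diverges. For fixed $M$, the expected number of slots per cycle with $|e|\le M$ is at most $1+\sum_t\mathbb P(|x(t)|\le M)$, which is finite since $|a|>1$. The fraction of such slots tends to zero, so $\langle|e|^{2\kappa}\rangle_{k^\star}\to\infty$. ∎

For a random walk, unspent budget is so valuable that extra protection brings no first-order gain.

**Theorem 2.** Let $|a|=1$ and $b>J$, and put $\ell=\log(1/p)$. Then
$$P_T(b)\sim\frac{4p_{10}p_{01}}{\ell\,p^{3/2}\sqrt{3\pi}}\left\langle\cosh\frac{\sqrt{2\ell}\,e}{\sigma}\right\rangle_{k^\star}T\exp\left\{-\frac32\left(\frac{\pi^2\ell^2(b-J)T}{4\sigma^2}\right)^{1/3}\right\}.$$
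The threshold-$k^\star$ policy has overflow probability $(1+o(1))P_T(b)$.

*Proof.* The displayed expression is $TG_{k^\star}(y_0)$.

*Lower bound.* In Proposition 3 take $D=1$, $\alpha_1=MT^{2/3}$ and $\mu_0=Mh_0$. The ratio $h(0,y_0-\alpha_1)/h_0$ has a finite limit that diverges with $M$. For large $M$ we therefore have $\mathcal H(y_0-\alpha_1,0)\ge G_{k^\star}(y_0)$.

The ratio $\mathcal H(y_0,Mh_0)/G_{k^\star}(y_0)$ does not depend on $T$. It tends to one as $M\to\infty$, because $k^\star$ is the only zero of the continuous function $r_k$. Finally, $\mu_0\alpha_1=o(Th_0)$. Thus (10) gives the lower bound.

*Upper bound.* Use threshold $k^\star$. By (12), an overflow requires
$$\sum_iX_i>y:=y_0-K\sqrt T.$$
Note that $Q(y)-Q(y_0)\to0$. By Lemma 3 a), the conditional probability that $X_i>v$ is at most $Ke^{-Q(v)}$ for $v\ge0$.

Put $X_i'=X_i\wedge(y/2)$ and $\theta=3Q(y)/(2y)$. For $0\le v\le y/2$ we have $\theta v\le0.95\,Q(v)$. Consequently
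$$\mathbb E[e^{\theta X_i'}\mid\mathcal F_{t_i}]\le1+K\theta^2.$$
We have $T\theta^2\to0$, and the $X_i$ have bounded conditional variances. Hence any sum $S$ of consecutive $X_i'$ satisfies, conditionally on its past,
$$\mathbb P(S>v)\le\min\{1,\ Ke^{-\theta v},\ KT/v^2\},\qquad v>0.\tag{13}$$

An overflow with no $X_i>y/2$ thus has probability at most $Ke^{-3Q(y)/2}$. Two terms exceed $y/2$ with probability at most $KT^2e^{-2^{2/3}Q(y)}$. Both bounds are $o(Th_0)$.

If only $X_i$ exceeds $y/2$, an overflow requires $S^-+X_i+S^+>y$, where $S^-$ and $S^+$ are the sums of the earlier and later truncated terms. By the conditional bound (13), we may replace $S^+$ by an independent nonnegative variable $\zeta$ whose tail is the right side of (13). Put $\Xi=(S^-)_++\zeta$. Then
$$\mathbb Ee^{5\theta\Xi/6}\le K,\qquad\mathbb P(\Xi>T^{3/5})\le KT^{-1/5}.$$

Condition on $\mathcal F_{t_i}$ and $\zeta$. When $\Xi\le T^{3/5}$, the probability that $X_i>y-\Xi$ is at most $(1+o(1))h(e(t_i),y_0)$. For all $\Xi$, concavity of $Q$ bounds it by $Kh_0e^{2\theta\Xi/3}$. By Hölder's inequality, the event $\Xi>T^{3/5}$ contributes $o(h_0)$, uniformly in $i$.

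Summing over $i$, the overflow probability is at most
$$(1+o(1))\,\mathbb E\sum_{t<T}c(t)h(e(t),y_0)+o(Th_0)\sim TG_{k^\star}(y_0).\qquad∎$$

For stable sources, the exponential criterion gives the correct rate. Let $Z_n(\gamma)$ be the infimum of $\mathbb Ee^{\gamma C_n}$ over designs.

**Theorem 3.** Let $|a|<1$ and $b>0$. For $0\le\gamma<\gamma_c$, the limit $\Lambda(\gamma)=\lim_nn^{-1}\log Z_n(\gamma)$ exists and is finite, and
$$\lim_{T\to\infty}-\frac1T\log P_T(b)=I(b):=\sup_{0\le\gamma<\gamma_c}\{\gamma b-\Lambda(\gamma)\}.$$
The same holds if the Kalman-like estimator is imposed in the definitions of both $P_T$ and $Z_n$.

*Proof.* Given $\mathcal F_t$, the rest of a design is a design for a source with a known initial state. The law of the future channel from state $0$ is at least $p_{\min}$ times its law from state $1$. Hence
$$Z_{n+n'}\ge p_{\min}Z_nZ_{n'}.$$
Never transmitting gives $C_n\le(1-|a|)^{-2}\sum_{t<n}w(t)^2$. Fekete's lemma now yields a finite limit $\Lambda$. Markov's inequality gives $P_T(b)\le e^{-\gamma bT}Z_T(\gamma)$, which proves one direction.

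For the converse, fix $\varepsilon>0$ and put $b'=b+\varepsilon$. Choose a finite grid of $[0,\gamma_c)$ that contains $0$, and a number $\gamma_1>\gamma_c$. Choose them so that each $\gamma\in[0,\gamma_1]$ exceeds some grid point by an amount in $[0,\varepsilon/(2b')]$.

Choose a large block length $B$ and then a large $L$. Let $X$ be the truncated cost of a block minus $b'B$, and let $\chi(\gamma)$ be its log moment generating function given the past. Lemma 5 in the Appendix, applied at the grid points, and monotonicity of $e^{\gamma\hat C_B}$ in $\gamma$ give
$$\chi(\gamma)\ge-B(I(b')+\varepsilon),\qquad0\le\gamma\le\gamma_1.$$
Proposition 1 a) gives $\chi(\gamma_1)>0$. Both bounds hold for all designs and histories.

The convex function $\chi$ therefore has a minimizer $\bar\gamma$ on $\mathbb R_+$ with $\bar\gamma<\gamma_1$. Tilt the conditional law of each successive block by $e^{\bar\gamma X-\chi(\bar\gamma)}$. Under the resulting law $\tilde{\mathbb P}$, each $X$ has conditional mean $\chi'(\bar\gamma)\ge0$. Its block has conditional relative entropy
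$$\bar\gamma\chi'(\bar\gamma)-\chi(\bar\gamma)=-\chi(\bar\gamma)\le B(I(b')+\varepsilon).$$

The variables $X$ are bounded, so $\tilde{\mathbb P}(C_T>bT)\to1$ uniformly over designs. The data-processing inequality gives
$$\tilde{\mathbb P}(C_T>bT)\,\log\frac1{\mathbb P(C_T>bT)}\le T(I(b')+\varepsilon)+\log2.$$
Since $I$ is $\gamma_c$-Lipschitz, letting $\varepsilon\downarrow0$ proves the converse.

With the Kalman-like estimator imposed, a block may start with nonzero error. This cannot decrease its optimal exponential cost, truncated or not, because multiplicative value iteration preserves evenness and monotonicity in $|\Delta|$, as in [1]. The rest of the proof is unchanged. ∎

In particular, for $|a|<1$ the threshold policies of [1], with $\gamma$ suitably tuned, approach the best overflow exponent available to their estimator.

## V. Conclusion

For a scalar Gaussian source and a Gilbert–Elliott channel observed by the sensor, the appropriate form of risk aversion depends on the stability of the source. For stable sources, exponential costs give the optimal overflow exponent. For random walks and budgets $b>J$, the mean-optimal design also minimizes the overflow probability to first order. For unstable sources with $a^2p<1$ and $b>J$, a first-order optimal design uses an additive penalty of polynomial growth, whose weight diverges at the deadline. In the last two cases, neither nonlinear estimation nor signaling through silence improves the leading constant.

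The prefactor for stable sources remains open. So do the corresponding problems for vector sources and for sensors that learn the channel state only through acknowledgments.

## Appendix

*Proof of Lemma 3.* An outage of length $n$ follows a good slot with probability $p_{10}p_{01}p^{n-1}$, independently of the source. During it, the source vector is $x(t)\mathbf a+W$, where $\mathbf a=(a,\dots,a^n)$ and $W$ is centered Gaussian. The vector $\hat{\mathbf x}$ of estimates is known to the estimator at time $t$.

For a unit vector $v$ with $s=\langle\mathbf a,v\rangle\ne0$, put $m_n(t)=\langle\hat{\mathbf x},v\rangle/s$. Then
$$Y=\big(s(x(t)-m_n(t))+\langle W,v\rangle\big)^2+R,\tag{14}$$
where $R$ is the squared norm of the error orthogonal to $v$. For the Kalman-like estimator, $x(t)-m_n(t)=e(t)$.

*Case i): $|a|>1$.* Take $v=\mathbf a/|\mathbf a|$ and realize $Z$ as $\sum_{j\ge1}a^{-j}w(t+j-1)$. Then
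$$\mathbb E|W-Z\mathbf a|^2=O(n),\qquad s^2\sim\frac{a^{2n+2}}{a^2-1}.$$
Write $y=a^{2j}y'$ with $j$ an integer and $y'\in[1,a^2)$, and put $n=j+i$.

Consider the Kalman-like estimator and fix $i$. As $j\to\infty$, both $Y/a^{2j}$ and the first term of (14) divided by $a^{2j}$ converge in probability to $a^{2i+2}(e+Z)^2/(a^2-1)$. Since $Z$ has a bounded density, the probabilities of exceeding $y'$ converge uniformly in $y'$ and in $|e|\le\sqrt\lambda$.

For $q>\kappa$ we have $\mathbb E[Y^q\mid n]\le K|a|^{2qn}$. Therefore
$$p^i\,\mathbb P(Y>y\mid n)\le p^i\min\{1,K|a|^{2qi}\},$$
which is summable over $i\in\mathbb Z$. Dominated convergence and (7) prove a).

For b), drop $R$ and define
$$\varphi_{n,y}(e)=p_{10}p_{01}p^{n-1}\,\mathbb P\Big(\big(s(|e|\wedge\sqrt\lambda)+\langle W,v\rangle\big)^2>y\Big).$$
Take $\mathcal W(y)=\{n:|n-j|\le\log\log y\}$. The same dominated convergence gives the required sum, and $yp^n\to0$ on this set because $\kappa>1$.

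*Case ii): $|a|=1$.* By changing signs of coordinates, assume that $a=1$. The covariance matrix $\sigma^2\min(i,j)$ of $W$ has eigenvalues
$$\nu_i=\frac{\sigma^2}{4\sin^2\frac{(2i-1)\pi}{4n+2}},\qquad1\le i\le n.$$
Let $v$ be its top eigenvector, $v_j=2(2n+1)^{-1/2}\sin\frac{\pi j}{2n+1}$. Then $R$ is independent of $\langle W,v\rangle$, and
$$\nu_1=\frac{4\sigma^2(n+\frac12)^2}{\pi^2}+O(1),\qquad s\sim\frac{2\sqrt{2n}}\pi.$$
Moreover, $\nu_i/\nu_1\to(2i-1)^{-2}$ and $\nu_i/\nu_1\le\pi^2/(4(2i-1)^2)$.

Let $R_0=|W|^2-\langle W,v\rangle^2$. By Wallis's product,
$$\mathbb Ee^{R_0/(2\nu_1)}=\prod_{i\ge2}(1-\nu_i/\nu_1)^{-1/2}\longrightarrow\frac2{\sqrt\pi}.$$
For the Kalman-like estimator with $|e|\le\sqrt\lambda$, we have $R\le\frac32R_0+3\lambda n$ and $Y\le\frac32|W|^2+3\lambda n$. Hence
$$\mathbb Ee^{R/\nu_1}\le K,\qquad\mathbb Ee^{Y/(4\nu_1)}\le K.\tag{15}$$
Also $(R-R_0)/\nu_1\to0$ in probability.

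Put $n_y=(\pi^2y/(4\sigma^2\ell))^{1/3}$, so that $Q(y)=\frac32\ell n_y$. Lengths above $2n_y$ have total probability $O(e^{-2\ell n_y})$. By (15), lengths below $n_y/3$ contribute at most $e^{-(9/4-o(1))\ell n_y}$. Both are negligible.

For the remaining lengths, $y/\nu_1\asymp n_y$ and $s\sqrt y/\nu_1$ is bounded. Put
$$\beta_n=\sqrt{\frac{2\nu_1}{\pi y}}\,e^{-y/(2\nu_1)}.$$
By the Gaussian tail formula, when $R/\nu_1$ is bounded,
$$\mathbb P(Y>y\mid R,n)\sim\beta_n\exp\Big(\frac R{2\nu_1}\Big)\cosh\Big(\frac{s\sqrt y\,e}{\nu_1}\Big).$$
This conditional probability is at most $K\beta_ne^{R/(2\nu_1)}$ for $R\le y/2$, and at most $Ke^{-(y-R)/(2\nu_1)}$ for all $R$. By (15), the event $R>y/2$ contributes $o(\beta_n)$, and the rest is uniformly integrable. Thus, uniformly over these lengths and over $|e|\le\sqrt\lambda$,
$$\mathbb P(Y>y\mid n)\sim\frac2{\sqrt\pi}\,\beta_n\cosh\Big(\frac{s\sqrt y\,e}{\nu_1}\Big).\tag{16}$$

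With $\tilde n=n+\frac12$,
$$p^{n-1}e^{-y/(2\nu_1)}\sim p^{-3/2}\exp\Big(-\ell\tilde n-\frac{\pi^2y}{8\sigma^2\tilde n^2}\Big).$$
The exponent is maximal at $\tilde n=n_y$, where it equals $-Q(y)$ and has second derivative $-3\ell/n_y$. The sum over $n$ therefore concentrates on
$$\mathcal W(y)=\{n:|n-n_y|\le n_y^{2/3}\}.$$
On this set $y/\nu_1\sim\ell n_y$ and $s\sqrt y/\nu_1\to\sqrt{2\ell}/\sigma$. Laplace's method gives the constant
$$\frac2{\sqrt\pi}\sqrt{\frac2{\pi\ell n_y}}\sqrt{\frac{2\pi n_y}{3\ell}}=\frac4{\ell\sqrt{3\pi}},$$
which proves a).

For an arbitrary estimator, $R$ stochastically dominates $R_0$ by Anderson's inequality. We may therefore take
$$\varphi_{n,y}(e)=p_{10}p_{01}p^{n-1}\,\mathbb P\Big(\big(s(|e|\wedge\sqrt\lambda)+\langle W,v\rangle\big)^2+R_0>y\Big).$$
Estimate (16) also holds with $R_0$ in place of $R$, which proves b). ∎

**Lemma 5.** Let $|a|<1$ and $0\le\gamma<\gamma_c$, and fix $n$. The infimum of $\mathbb Ee^{\gamma\hat C_n}$ over designs tends to $Z_n(\gamma)$ as $L\to\infty$. The same holds with the Kalman-like estimator imposed.

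*Proof.* Assume $\gamma>0$ and use induction on $n$, starting from $Z_0=1$. Let $\tau$ be the first delivery time, and let $m\in\mathbb R^n$ be the estimates used before it. By the induction hypothesis, uniformly over designs,
$$\mathbb Ee^{\gamma\hat C_n}\ge(1-o(1))\,\mathbb E\big[e^{\gamma\hat C_{\tau\wedge n}}Z_{n-\tau\wedge n}\big].$$

If $|m|>M$, with $M$ and $L$ large enough, the event that all $n$ slots are bad alone contributes more than $Z_n$.

If $|m|\le M$, put $x=(x(1),\dots,x(n))$. Then
$$e^{\gamma C_{\tau\wedge n}}\le\exp\big(\gamma\lambda+\gamma(|x|+M)^2\big),$$
which is integrable because $\gamma<\gamma_c$. Truncation has no effect when $(|x|+M)^2\le L$. Removing it therefore changes the expectation by $o(1)$, uniformly over these designs.

Finally, $\mathbb E[e^{\gamma C_{\tau\wedge n}}Z_{n-\tau\wedge n}]\ge Z_n$, since a nearly optimal design can be used after $\tau$. The reverse inequality follows from $\hat C_n\le C_n$. For the Kalman-like estimator, the same argument applies with $m=0$. ∎
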